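# The Spectrum of General Random Kernel Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $n$-by-$n$ matrix with off-diagonal entries $K(X_i,X_j)$, where the $X_i$ are i.i.d. with an arbitrary distribution and $K$ is an arbitrary square-integrable symmetric kernel. We approximate its resolvent by the solution of one equation, written in terms of the integral operator of $K$. The error bound holds for every $n$ with an absolute constant. It involves only the fourth moments of one entry of the matrix and one entry of its square, and its order is optimal. Asymptotically, two Lindeberg-type conditions suffice for the equation to give the spectral distribution, and for uniformly bounded models they are also necessary. The cubic equation of Cheng and Singer and its extension to polynomial scalings are special cases. In general the equation does not reduce to a scalar one.

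## 1 Introduction

Kernel methods summarize a data set by a matrix of pairwise similarities, and much of their behavior is read from the eigenvalues of that matrix. For high-dimensional data, the bulk of the spectrum has been computed for one family of kernels and distributions at a time. This paper treats the kernel and the distribution as arbitrary.

Let $X_1,\dots,X_n$, $n\ge3$, be i.i.d. points of a standard Borel probability space $(S,\mu)$. Let $K\in L^2(\mu\otimes\mu)$ be real and symmetric, and let $V:S\to\mathbb R$ be measurable. All of these may depend on $n$. We set

$$A_{ij}=\begin{cases}K(X_i,X_j),&i\ne j,\\0,&i=j,\end{cases}\qquad H=A+\operatorname{diag}(V(X_i)).\tag{1.1}$$

Following El Karoui's analysis of smooth kernels [12], Cheng and Singer [8] considered $X_i\sim\mathcal N(0,p^{-1}I_p)$, $p/n\to\gamma$ and $K(x,y)=p^{-1/2}k(\sqrt p\,x\cdot y;p)$. They assumed that $k$ is centered, that its variance tends to $\nu$ and its linear coefficient to $a$, and that its orthogonal polynomial expansion converges uniformly in $p$. Their main theorem identifies the limiting Stieltjes transform of $A$ as the solution of

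$$-\frac1m=z+a\Big(1-\frac1{1+am/\gamma}\Big)+\frac{\nu-a^2}{\gamma}\,m.\tag{1.2}$$

The theorem has since been extended

1. to i.i.d. coordinates with all moments, by Do and Vu [9];
2. to $n\asymp p^\ell$ for special distributions, by Lu and Yau [17] and Misiakiewicz [19];
3. to both at once, by Dubova, Lu, McKenna and Yau [10].

The last paper is the closest to ours. Related results cover smooth kernels of anisotropic data with $n\asymp p^2$ [21] and sparse geometric graphs on the sphere [4]. For general kernels, Koltchinskii and Giné [16] describe the large eigenvalues when $K$ is fixed, and [15] bounds the operator norm. Neither describes the bulk. Bulk laws for general Gram matrices are proved in [2, 7] under concentration assumptions on the feature vectors, with finite-sample bounds in [7]. In physics, the spectrum of a Euclidean random matrix is approximated by treating the sampled eigenfunctions as independent Gaussian variables [13].

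Our main result, Thm. 3.1, replaces Eqn. (1.2) by Eqn. (3.1), which makes sense for every model (1.1). At each nonreal $z$, the error in the mean Stieltjes transform is at most a constant times

$$n^{-1}+n\,\mathbb E A_{12}^4+n\,\mathbb E\big((A^2)_{12}\big)^4 .$$

The constant depends only on $\Im z$. No inner-product structure, independence of coordinates, concentration, or relation between $n$ and a dimension is assumed.

The proof attaches a random unit vector in $\mathbb R^N$ to each of $nN$ data points. One choice of these labels produces $N$ independent copies of the model, up to fluctuations in their sizes. Another produces a model that satisfies Eqn. (3.1) as $N\to\infty$. We pass from one to the other by replacing the labels one at a time. The enlargement is in the spirit of Wegner's orbital model [24]. The idea of interpolating between independent copies and an asymptotically free model is taken from Bandeira, Boedihardjo and van Handel [3], who used it for Gaussian matrices. The replacement is Lindeberg's method, as in [6, 9].

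Sec. 2 collects standard tools. Sec. 3 states the theorem and gives examples, and Sec. 4 proves it. Sec. 5 lists what remains open.

**Notations.** For $\Im z>0$ we put $\eta=\min(\Im z,1)$. The letter $C$ denotes an absolute constant unless a dependence is shown. $X$ and $Y$ are independent points of law $\mu$, and $\mathbb EF$ means $\mathbb EF(X,Y)$ when $F$ is a kernel. We write $\zeta$ for a standard normal variable and $h_l$ for the orthonormal Hermite polynomials.

## 2 Review of the Stieltjes Transform and Some Moment Inequalities

### 2.1 The Stieltjes Transform

The empirical spectral distribution $ESD_H$ has Stieltjes transform $m_H(z)=n^{-1}\operatorname{Tr}(H-z)^{-1}$. Probability measures converge weakly to a given probability measure exactly when their transforms converge pointwise to its transform.

We need resolvents with a complex diagonal. Let $A$ be real symmetric with zero diagonal, let $\Im\omega_i\ge\eta$, and put $G=(A-\operatorname{diag}(\omega_i))^{-1}$. Then $G=G^T$, $\|G\|\le1/\eta$, and $\Im(a^TGa)\ge0$ for real $a$. The same holds for a bounded real symmetric operator on an $L^2$ space minus multiplication by a possibly unbounded function $\omega$ with $\Im\omega\ge\eta$. Indeed, this difference and its adjoint are both bounded below by $\eta$.

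A superscript $(j)$ means that index $j$ is deleted. Let $a_j$ be column $j$ of $A$ without its diagonal entry, and let $W_j=\omega_j+a_j^TG^{(j)}a_j$. Block inversion gives

$$G_{jj}=-1/W_j,\qquad (Gh)_j=G_{jj}\big(h_j-a_j^TG^{(j)}h^{(j)}\big),\tag{2.1}$$

$$f^TGh-f^{(j)T}G^{(j)}h^{(j)}=G_{jj}\big(f_j-a_j^TG^{(j)}f^{(j)}\big)\big(h_j-a_j^TG^{(j)}h^{(j)}\big).\tag{2.2}$$

Replace $\omega_i$ by $\omega_i+t\varphi_i$ and differentiate $\det G/\det G^{(j)}=-1/W_j$ logarithmically. With $\varphi=\operatorname{diag}(\varphi_i)$ this yields

$$\operatorname{Tr}\varphi G-\operatorname{Tr}\varphi^{(j)}G^{(j)}=-\partial_t\log W_j\big|_{t=0}.\tag{2.3}$$

For $\varphi=I$ the right side has modulus at most $(1+|G^{(j)}a_j|^2)/\Im W_j\le1/\eta$. Azuma's inequality and the Borel–Cantelli lemma then give, as in [8],

$$m_H(z)-\mathbb Em_H(z)\to0\quad\text{almost surely.}\tag{2.4}$$

### 2.2 Moment Inequalities

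Let $F$ be a function of independent variables, and suppose $F_j$ does not depend on the $j$-th one. The Efron–Stein inequality states that $\operatorname{Var}F\le\sum_j\mathbb E|F-F_j|^2$.

For a sum $\Sigma=Z_1+\dots+Z_r$ of independent real variables,

$$\mathbb E\Sigma^4\le C\Big[\big(\textstyle\sum\mathbb EZ_i\big)^4+\big(\sum\mathbb EZ_i^2\big)^2+\sum\mathbb EZ_i^4\Big].\tag{2.5}$$

For i.i.d. summands the reverse inequality also holds, with another constant. To see this, put $\bar Z=Z_1-\mathbb EZ_1$. Then $(r\mathbb EZ_1)^4\le\mathbb E\Sigma^4$, and

$$16\,\mathbb E\Sigma^4\ge\mathbb E(\Sigma-\mathbb E\Sigma)^4=r\mathbb E\bar Z^4+3r(r-1)(\mathbb E\bar Z^2)^2\ge\max\{r\mathbb E\bar Z^4,(r\mathbb E\bar Z^2)^2\}.$$

The next lemma rests on the tensor identity behind the Welch bounds [25].

**Lemma 2.1 (removing an operator from a fourth moment).** *Let $a,b$ be independent random vectors with finite fourth moments in a real Hilbert space, and let $a',b'$ be independent copies. For every bounded operator $\Lambda$ on the complexified space,*

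$$\mathbb E|\langle a,\Lambda b\rangle|^4\le\|\Lambda\|^4\big(\mathbb E\langle a,a'\rangle^4\;\mathbb E\langle b,b'\rangle^4\big)^{1/2}.$$

*Proof.* The left side equals $\langle\mathbb Ea^{\otimes4},(\Lambda\otimes\Lambda\otimes\bar\Lambda\otimes\bar\Lambda)\,\mathbb Eb^{\otimes4}\rangle$, and $\|\mathbb Ea^{\otimes4}\|^2=\mathbb E\langle a,a'\rangle^4$. ∎

## 3 General Random Kernel Matrices

### 3.1 Model and Notations

Let $\rho=n\mu$, and let $\langle f,h\rangle=\int fh\,d\rho$, without complex conjugation. Define

$$k_x=K(x,\cdot),\qquad s(x)=\langle k_x,k_x\rangle,\qquad (Tf)(x)=\langle k_x,f\rangle .$$

After changing $K$ on a null set, $s$ is finite everywhere. The operator $T$ is self-adjoint on $L^2(\rho)$, and $n^{-1}\operatorname{Tr}T^2=\mathbb Es(X)=n\mathbb EK^2$.

The equation, for a measurable function $w$ on $S$ with $\Im w\ge\eta$, is

$$w(x)=z-V(x)+\big\langle k_x,(T-w)^{-1}k_x\big\rangle,\qquad x\in S.\tag{3.1}$$

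Inside the inverse, $w$ acts by multiplication. We put

$$g(x;z)=-1/w(x;z),\qquad m(z)=\int g(x;z)\,\mu(dx).$$

The error will be measured by

$$\delta=n\,\mathbb E\big[A_{12}^4+((A^2)_{12})^4\big],\qquad\Delta=\delta+1/n .$$

Write $(F\circ F')(x,y)=\int F(x,t)F'(t,y)\rho(dt)$, while powers of a kernel are pointwise. Given $X_1$ and $X_2$, the entry $(A^2)_{12}$ is a sum of $n-2$ i.i.d. terms. Eqn. (2.5) and its reverse therefore give

$$C^{-1}\delta\le n\,\mathbb E\big[K^4+(K\circ K)^4+(K^2\circ K^2)^2+K^4\circ K^4\big]\le C\delta.\tag{3.2}$$

Finally, let

$$L(x,y)=\langle k_x,(1+T^2)^{-1}k_y\rangle .$$

This is the overlap of two rows, with the very large eigenvalues of $T$ damped. It is the kernel of $T^2(1+T^2)^{-1}$, so $\mathbb EL^2\le\mathbb EK^2$.

### 3.2 Statement of the Main Theorem

The asymptotic parts of the theorem use three conditions, as $n\to\infty$.

1. **(C.Variance)** $\sup_n n\mathbb EK^2<\infty$.
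2. **(C.Entries)** $n\,\mathbb E[K^2\mathbf 1_{|K|>\varepsilon}]\to0$ for every $\varepsilon>0$.
3. **(C.Rows)** $n\Pr[\,|L(X,Y)|>\varepsilon\,]\to0$ for every $\varepsilon>0$.

**Theorem 3.1 (the spectrum of general random kernel matrices).** *Let $H$ be as in Eqn. (1.1), and let $G=(H-z)^{-1}$.*

*(i) Eqn. (3.1) has a unique solution. It is analytic in $z$, and $m$ is the Stieltjes transform of a probability measure $\sigma_n$.*

*(ii) For every $n\ge3$ and $\Im z>0$,*

$$|\mathbb Em_H(z)-m(z)|\le C\eta^{-9}\Delta,\qquad\mathbb E|G_{11}-g(X_1;z)|^2\le C\eta^{-10}\Delta.\tag{3.3}$$

*If $w(\cdot;z)$ is bounded and $\psi=\partial_zg/g$, then also*

$$\Big\|m_H(z)-m(z)-\frac1n\sum_{i}\big(\psi(X_i)-\mathbb E\psi(X)\big)\Big\|_{L^2}\le C\eta^{-9}(1+\|w\|_\infty)\Delta.\tag{3.4}$$

*(iii) Under* (C.Variance), (C.Entries) *and* (C.Rows),

$$m_H(z)-m(z)\to0\quad\text{almost surely, for every }\Im z>0.\tag{3.5}$$

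*In particular, if $\sigma_n\to\sigma$ weakly, then $ESD_H\to\sigma$ weakly almost surely.*

*(iv) Suppose that $V=0$ and that $|K|$, $s$ and $\|T\|$ are bounded uniformly in $n$. Then Eqn. (3.5) holds if and only if* (C.Entries) *and* (C.Rows) *hold.*

**Remark 3.2.** If $T$ is dropped from the inverse, Eqn. (3.1) becomes the quadratic vector equation for a Wigner matrix with a variance profile [1]. If $V=0$, $s$ is constant and $T$ is a multiple of a projection, it becomes the Marchenko–Pastur equation. Its general form is that of a compound Poisson law in operator-valued free probability [23]. We do not use that theory.

**Remark 3.3.** The order $\Delta$ in the first bound of Eqn. (3.3) is attained throughout the range from $1/n$ to $1$. Let $\mu$ be uniform on $[0,1]$, and choose $q\ge1$ disjoint intervals of length $1/n$. Let $K(x,y)=1$ if $x$ and $y$ lie in the same chosen interval, and $K(x,y)=0$ otherwise. Then $\Delta\asymp q/n$ and

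$$\mathbb Em_A-m=(q/n)\big(m_1-m_2+o(1)\big).$$

Here $m_1$ is the expected trace of the resolvent of a clique of Poisson(1) size, and $m_2$ solves Eqn. (1.2) with $a=\nu=\gamma=1$. The first is the transform of an atomic measure and the second is not, so $m_1\not\equiv m_2$.

**Remark 3.4.** (C.Rows) does not follow from the other two conditions. Let $n$ be a power of 2, let $\mu$ be uniform on $n$ points, and let $\sqrt nK$ be a symmetric Hadamard matrix. Then $|K|=n^{-1/2}$ and $T^2=I$, so $L(x,y)=\frac12\mathbf 1_{x=y}$. By part (iv), Eqn. (3.5) fails.

### 3.3 Examples

We take $V=0$ throughout this subsection.

#### 3.3.1 Example: scale mixtures

Let $\Theta\in\mathbb R^p$ have i.i.d. coordinates from a fixed law with mean 0 and variance 1. Let $R>0$ be independent of $\Theta$, with a fixed law $\pi$. Take

$$X=R\Theta,\qquad K(x,y)=n^{-1/2}k(x\cdot y/\sqrt p).$$

Multivariate Student data are of this form. Unless $R$ is constant, the inner products are not asymptotically Gaussian. Put $c_l(r,r')=\mathbb E\,k(rr'\zeta)h_l(\zeta)$, and let $C_l$ be the operator on $L^2(\pi)$ with kernel $c_l$.

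**Corollary 3.5.** *Let $k$ be continuous almost everywhere. Assume that $k(X\cdot Y/\sqrt p)^2$ is uniformly integrable in $p$, and that $r\mapsto\mathbb Ek(rR\zeta)^2$ is in $L^\infty(\pi)$. (Both hold when $k$ is bounded.) Let $\ell\ge1$ be an integer, and let $p\to\infty$ with $n/p^{\ell-1}\to\infty$ and $n/\binom p\ell\to\alpha\in[0,\infty)$. Then*

$$w(r)=z+\big\langle c_\ell(r,\cdot),(\sqrt\alpha\,C_\ell-w)^{-1}c_\ell(r,\cdot)\big\rangle_\pi-\sum_{l>\ell}\int\frac{c_l(r,r')^2}{w(r')}\,\pi(dr')\tag{3.6}$$

*has a unique solution with $\Im w\ge\eta$, and $m_A(z)\to-\int w^{-1}d\pi$ almost surely.*

The proof is in Appendix B. For $R=1$ the equation reads

$$-\frac1m=z+\frac{c_\ell^2m}{1+\sqrt\alpha\,c_\ell m}+m\sum_{l>\ell}c_l^2 .$$

This recovers [10, Thm. 2.7]. For bounded $k$, only two moments of the coordinates are needed.

The $p$-dependent kernels of [8] are also covered. Their orthogonal polynomials converge coefficientwise to the $h_l$ [8, Lemma 4.1]. Along subsequences, their kernel is therefore within any prescribed $L^2$ distance of a fixed polynomial with linear coefficient $a$ and variance close to $\nu$. Lemma 4.3(a) below and the case $\ell=1$, $\alpha=1/\gamma$, $c_1=a/\sqrt\gamma$ then give Eqn. (1.2).

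#### 3.3.2 Example: log-concave data

**Corollary 3.6.** *Let $\mu$ be log-concave, with any mean and covariance, in any dimension $p(n)$. Assume* (C.Variance). *Assume also that for each $\varepsilon>0$ there is a $D$ such that, for large $n$, $\sqrt nK$ is within $L^2$ distance $\varepsilon$ of a polynomial in $(x,y)$ of degree at most $D$. Then Eqn. (3.5) holds.*

*Proof.* By Lemma 4.3(a) we may assume that $K$ is a symmetric polynomial of degree at most $D$. Then $L$ is a polynomial of degree at most $2D$. Under any log-concave law, polynomials of degree at most $2D$ satisfy $\mathbb EP^4\le C_D(\mathbb EP^2)^2$ [5]. Hence $n\mathbb E(K^4+L^4)=O(1/n)$, and Thm. 3.1(iii) applies. ∎

Thus the uniform polynomial approximation assumed in [8] suffices without Gaussianity, isotropy, the inner-product form or the scaling $p\asymp n$.

#### 3.3.3 Example: invariant kernels

Suppose a group acts transitively on $S$ and preserves $\mu$ and $K$. By uniqueness, $w$ is constant. Averaging Eqn. (3.1) over $x$ gives, in terms of the eigenvalues $\tau_j$ of $T$,

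$$-\frac1m=z+\frac1n\sum_j\frac{\tau_j^2m}{1+\tau_jm}.\tag{3.7}$$

This is the Gaussian approximation of [13]. Since $\psi$ is constant, Eqn. (3.4) bounds its error in $L^2$.

For instance, take the unit sphere of $\mathbb R^p$ with $p\asymp n$, and any centered inner-product kernel with $\mathbb E(\sqrt nK)^4=O(1)$. The operator $T$ is scalar on the spherical harmonics of each degree, and $\operatorname{Tr}T^2=O(n)$. So $\tau_j^2=O(1)$ in degree one, and $\tau_j^2=O(1/n)$ in higher degrees, whose dimensions are at least $p^2/2$. It follows that $K\circ K=O(1)\,x\cdot y+F$, with $|F|\le s$ and $\mathbb EF^2=O(n^{-2})$. Moreover $K^2\circ K^2\le n\mathbb EK^4$ and $n\mathbb E(K^4\circ K^4)=(n\mathbb EK^4)^2$. Eqn. (3.2) gives $\Delta=O(1/n)$. Hence $\|m_A(z)-m(z)\|_{L^2}=O(1/n)$, with no regularity assumption on the kernel.

## 4 Proof of the Main Theorem

Sec. 4.1 introduces labelled samples and proves the key variance bound. Sec. 4.2 solves the equation, Sec. 4.3 proves parts (ii) and (iii), and Sec. 4.4 proves part (iv). We allow any measurable $\omega$ with $\Im\omega\ge\eta$ in place of $z-V$.

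### 4.1 Labelled Samples

A *label* is a random unit vector of $\mathbb R^N$ of one of two types. A *coordinate* label is uniform on $\{\pm e_1,\dots,\pm e_N\}$, and a *spherical* label is uniform on the sphere. Put $\kappa=3/(N(N+2))$ if all labels under consideration are spherical, and $\kappa=1/N$ otherwise. For a label $u$ and a fixed unit vector $v$,

$$\mathbb Euu^T=I/N,\qquad\mathbb E(u\cdot v)^4\le\kappa\le1/N.$$

A *labelled sample* of size $r$ consists of points $X_i\sim\mu$ and labels $u_i$, $i\le r$, all independent. The types of the labels may differ. Its matrix has zero diagonal and off-diagonal entries $K(X_i,X_j)\,u_i\cdot u_j$. Its resolvent $G$ is formed with $\omega_i=\omega(X_i)$. When $N=1$, this is the unlabelled model conjugated by signs.

For a function $f$ on $S$, let $f^v=(f(X_i)\,u_i\cdot v)_{i\le r}$. Let $(X,v)$ and $(Y,v')$ be two further independent labelled points, and define

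$$W(x,v)=\omega(x)+(k_x^v)^TGk_x^v,\qquad M=K(X,Y)\,v\cdot v'-(k_X^v)^TGk_Y^{v'} .$$

**Lemma 4.1 (concentration of the Schur complement).** *Suppose $\delta<\infty$.*

*(a) The mean $\bar W(x)$ of $W(x,v)$ over the sample is the same for all unit vectors $v$.*

*(b) If $r\le\lambda nN$ with $\lambda\ge1$, then $\mathbb E|M|^4\le C\lambda^4\eta^{-4}\kappa\delta/n$.*

*(c) If $r\le nN$, then $\mathbb E|W(X,v)-\bar W(X)|^2\le C\eta^{-6}N\kappa\delta$.*

*Proof.* (a) The mean of $W-\omega$ is a quadratic form in $v$. Applying one signed permutation to all labels preserves their law and leaves $G$ unchanged. The form is thus invariant under signed permutations, so it is a multiple of $|v|^2$.

(b) Given $X,Y,v,v'$, the product $k_X^v\cdot k_Y^{v'}$ is the sum of the independent variables

$$Z_i=K(X,X_i)K(X_i,Y)(u_i\cdot v)(u_i\cdot v').$$

We bound the three terms of Eqn. (2.5), averaged over $v$ and $v'$.

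- The sum of the means is $\frac r{nN}(K\circ K)\,v\cdot v'$. The average of its fourth power is at most $\lambda^4\kappa(K\circ K)^4$.
- The sum of the second moments is $n^{-1}(K^2\circ K^2)\sum_i\beta_i$, where $\beta_i=\mathbb E_{u_i}(u_i\cdot v)^2(u_i\cdot v')^2$. Since $\beta_i\le\kappa$ and $\mathbb E\beta_i=N^{-2}$, the average of its square is at most $\lambda^2\kappa(K^2\circ K^2)^2$.
- The sum of the fourth moments has average at most $r\kappa^2n^{-1}K^4\circ K^4\le\lambda\kappa\,K^4\circ K^4$.

By Eqn. (3.2), $\mathbb E(k_X^v\cdot k_Y^{v'})^4\le C\lambda^4\kappa\delta/n$, whatever the types of $v$ and $v'$. Now condition on the sample and apply Lemma 2.1 with $\Lambda=G$. The Cauchy–Schwarz inequality over the sample gives

$$\mathbb E|(k_X^v)^TGk_Y^{v'}|^4\le C\lambda^4\eta^{-4}\kappa\delta/n .$$

The first term of $M$ has fourth moment at most $\kappa\delta/n$.

(c) By Eqn. (2.2), deleting point $j$ changes $W(X,v)$ by $G_{jj}M_j^2$. Here $M_j$ is the quantity $M$ for the remaining sample, with $(Y,v')=(X_j,u_j)$. Apply the Efron–Stein inequality given $(X,v)$, and use (a), (b) and $|G_{jj}|\le1/\eta$. ∎

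### 4.2 Spherical Labels

Let $G^N$ be the resolvent of a sample of size $nN$ with spherical labels. In this subsection $n$ is fixed and $N\to\infty$. For two kernels $K$ and $\tilde K$ on the same sample, exchangeability and the resolvent identity give

$$\mathbb E|G^N_{11}-\tilde G^N_{11}|^2\le\frac1{nN}\mathbb E\|G^N-\tilde G^N\|_{HS}^2\le\eta^{-4}\,n\mathbb E(K-\tilde K)^2.\tag{4.1}$$

**Lemma 4.2 (the limit of spherical labels).** *Thm. 3.1(i) holds, and $\mathbb E|G^N_{11}-g(X_1)|^2\to0$.*

*Proof.* Uniqueness is proved in Lemma A.1. Suppose first that $K$ is bounded.

Let $(X,v)$ be the last point, let $G$ be the resolvent of the others, and let $G_*=-1/W(X,v)$ be the last diagonal entry of $G^N$. With an independent spherical label $u$, define an operator $Q_N$ on $L^2(\rho)$ by

$$\langle f,Q_Nh\rangle=\mathbb E\,(f^u)^TGh^u .$$

Define $Q_N^+$ in the same way from the full sample. Both have norm at most $1/\eta$, because $\mathbb E|f^u|^2\le\|f\|^2$. Also $\bar W(x)=\omega(x)+\langle k_x,Q_Nk_x\rangle$.

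Pass to a subsequence along which $Q_N\to Q$ weakly. Set $w(x)=\omega(x)+\langle k_x,Qk_x\rangle$ and $g=-1/w$. Then $\bar W\to w$ pointwise, so $\Im w\ge\eta$. Since $N\kappa\to0$, Lemma 4.1(c) shows that $\epsilon_N^2:=\mathbb E|G_*-g(X)|^2\to0$.

Take bounded $f$ and $h$, and put $b_h=(k_X^v)^TGh^u$. Let $U$ be the matrix with rows $u_i$. Then $b_h=v^TU^T\Lambda Uu$, where $\|\Lambda\|=O(1)$ and $\Lambda$ does not depend on $u$ or $v$. Hence

$$\mathbb E|b_h|^2=N^{-2}\mathbb E\|U^T\Lambda U\|_{HS}^2\le O(N^{-2})\,\mathbb E\|UU^T\|_{HS}^2=O(1/N).$$

By Eqn. (2.2), $\langle f,(Q_N^+-Q_N)h\rangle=O(1/N)$. By exchangeability and Eqn. (2.1),

$$\langle f,Q_N^+h\rangle=nN\,\mathbb E\big[f(X)(u\cdot v)\,G_*\,\big(h(X)\,u\cdot v-b_h\big)\big].$$

Replacing $G_*$ by $g(X)$ costs $O(\epsilon_N)$. This follows from the Cauchy–Schwarz inequality, since $\mathbb E(u\cdot v)^2|G_*-g(X)|^2=\epsilon_N^2/N$. We can then integrate out $v$, using $N\mathbb E_v[(u\cdot v)k_x^v]=k_x^u$, and obtain

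$$\langle f,Q_Nh\rangle=\langle fg,\,h-TQ_Nh\rangle+o(1).$$

Thus $Q=g(1-TQ)$, which means $Q=(T-w)^{-1}$. So $w$ solves the equation. By uniqueness, the limits hold along the whole sequence.

For general $K$, let $w_j$ be the solution for $K\mathbf 1_{|K|\le j}$, and let $Q$ be a weak limit point of $Q_j=(T_j-w_j)^{-1}$. The truncated rows converge to $k_x$ in norm. So along the subsequence, $w_j(x)\to w(x):=\omega(x)+\langle k_x,Qk_x\rangle$. As $T_j\to T$ in norm, the identity $Q_j=g_j(1-T_jQ_j)$ passes to the limit, and $w$ solves the equation. Uniqueness again gives convergence of the whole sequence. Eqn. (4.1) transfers the convergence of $G_{11}^N$.

For $\omega=z-V$, the function $\bar W(x)-\omega(x)$ is analytic in $z$ and bounded by $s(x)/\Im z$. By Vitali's theorem, both properties survive the two limits. So $m$ is an analytic map of the upper half-plane to itself, and $-iy\,m(iy)\to1$ by dominated convergence. This characterizes Stieltjes transforms of probability measures. ∎

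**Lemma 4.3 (stability under changes of the kernel).** *When $K$ is replaced by $\tilde K$, both $\mathbb Em_H(z)$ and $m(z)$ change by at most*

*(a) $\eta^{-2}(n\mathbb E(K-\tilde K)^2)^{1/2}$;*

*(b) $2\eta^{-2}n^{-1}\operatorname{Tr}|T-\tilde T|$, if $T-\tilde T$ has finite rank;*

*(c) $4\eta^{-1}\mu(S\setminus S')$, if $\tilde K=K\mathbf 1_{S'\times S'}$.*

*Proof.* It suffices to bound the change of $\mathbb E\operatorname{Tr}G^N/(nN)$, and then take $N=1$ or $N\to\infty$. Part (a) follows from Eqn. (4.1).

For (b), write $K-\tilde K=\sum_j\tau_j\phi_j\otimes\phi_j$ with $\phi_j$ orthonormal in $L^2(\rho)$. The matrix $(\phi_j(X_i)\phi_j(X_{i'})\,u_i\cdot u_{i'})_{i,i'}$ is positive semidefinite with expected trace $N$. Deleting its diagonal at most doubles its trace norm. The resolvent identity gives the claim.

For (c), $G^N-\tilde G^N$ has norm at most $2/\eta$ and rank at most $2\#\{i:X_i\notin S'\}$. ∎

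### 4.3 Proof of Thm. 3.1(ii) and (iii)

For part (ii) we may assume $\delta<\infty$. Fix a measurable $\varphi:S\to\mathbb C$ with $|\varphi|\le1$, and write $\varphi$ also for $\operatorname{diag}(\varphi(X_i))$.

**Step 1. Changing the type of one label.** Consider a labelled sample of size $nN$ and single out one point $(X,v)$. Form $W_t$ and $\bar W_t$ from the other points, with $\omega+t\varphi$ in place of $\omega$. Both are analytic in $|t|<\eta$. By Eqn. (2.3), the type of $v$ enters $\mathbb E\operatorname{Tr}\varphi G$ only through $\mathbb E\,\partial_t\log W_t(X,v)|_{t=0}$.

For $|t|\le\eta/2$, both $W_t$ and $\bar W_t$ have imaginary part at least $\eta/2$. Taylor's formula in this half-plane gives

$$\Big|\log W_t-\log\bar W_t-\frac{W_t-\bar W_t}{\bar W_t}\Big|\le2\eta^{-2}|W_t-\bar W_t|^2 .$$

Given $(X,v)$, the linear term has mean zero by Lemma 4.1(a). Cauchy's formula on $|t|=\eta/2$ and Lemma 4.1(c) yield

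$$\Big|\mathbb E\,\partial_t\log W_t(X,v)\big|_{t=0}-\mathbb E\,\partial_t\log\bar W_t(X)\big|_{t=0}\Big|\le C\eta^{-9}\delta .$$

The second expectation does not depend on the type of $v$. So changing one type changes $\mathbb E\operatorname{Tr}\varphi G$ by at most $C\eta^{-9}\delta$.

Let $F(r)=\mathbb E\operatorname{Tr}\varphi G$ for an unlabelled sample of size $r$, with the same kernel $K$. When all labels are coordinate labels, the matrix splits into $N$ blocks. Up to conjugation by signs, each is an unlabelled model of size $r\sim\operatorname{Bin}(nN,1/N)$. Changing all $nN$ types therefore gives

$$\Big|\mathbb E\,\varphi(X_1)G^N_{11}-\frac1n\mathbb EF(r)\Big|\le C\eta^{-9}\delta.\tag{4.2}$$

**Step 2. Fixing the sample size.** Let $W_t^{[j]}$ be formed from the first $j$ points of an unlabelled sample. Then $F(j+1)-F(j)=-\mathbb E\,\partial_t\log W^{[j]}_t(X)|_{t=0}$. For $|t|\le\eta/2$, Eqn. (2.2) gives

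$$|\log W_t^{[j+1]}(X)-\log W_t^{[j]}(X)|\le4\eta^{-2}|M|^2,$$

where $M$ is formed from $j$ points with $Y=X_{j+1}$. By Cauchy's formula and Lemma 4.1(b) with $N=1$,

$$|F(j+2)-2F(j+1)+F(j)|\le C\eta^{-5}(1+j/n)^2\sqrt{\delta/n}.$$

Summing twice, we obtain

$$\big|F(r)-F(n)-(r-n)(F(n+1)-F(n))\big|\le C\eta^{-5}(r-n)^2(1+r/n)^2\sqrt{\delta/n}.$$

The binomial variable satisfies $\mathbb Er=n$, $\mathbb E(r-n)^2\le n$ and $\mathbb E(r-n)^4\le4n^2$. Hence $n^{-1}|\mathbb EF(r)-F(n)|\le C\eta^{-5}\sqrt{\delta/n}\le C\eta^{-5}\Delta$. Insert this in Eqn. (4.2) and let $N\to\infty$. By Lemma 4.2, the original model satisfies

$$\big|\mathbb E\,\varphi(X_1)\big(G_{11}-g(X_1)\big)\big|\le C\eta^{-9}\Delta.\tag{4.3}$$

**Step 3. Conclusion of part (ii).** The choice $\varphi=1$ gives the first bound in Eqn. (3.3). Let $\bar g(x)=\mathbb E[G_{11}\mid X_1=x]$. The supremum over $\varphi$ gives $\int|\bar g-g|\,d\mu\le C\eta^{-9}\Delta$, and $|\bar g-g|\le2/\eta$. By Lemma 4.1(c) with $N=1$,

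$$\mathbb E|G_{11}-\bar g(X_1)|^2\le\mathbb E|W_1^{-1}-\bar W(X_1)^{-1}|^2\le C\eta^{-10}\delta .$$

These estimates give the second bound.

Next, Eqn. (2.3) says that $\operatorname{Tr}G-\operatorname{Tr}G^{(1)}=\partial_zG_{11}/G_{11}$, which has modulus at most $1/\eta$. Therefore

$$\big|\operatorname{Tr}G-\operatorname{Tr}G^{(1)}-\psi(X_1)\big|\le\|w\|_\infty\big(\eta^{-1}|G_{11}-g(X_1)|+|\partial_zG_{11}-\partial_zg(X_1)|\big).$$

By Eqn. (3.3) and Cauchy's formula, the right side has mean square at most $C\|w\|_\infty^2\eta^{-12}\Delta$. The Efron–Stein inequality then bounds the variance of $m_H-n^{-1}\sum_i\psi(X_i)$ by $C\|w\|_\infty^2\eta^{-12}\Delta/n$. Since $1/n\le\Delta$, Eqn. (3.4) follows.

**Step 4. Reduction of part (iii) to part (ii).** By Eqn. (2.4), it is enough to show $\mathbb Em_H-m\to0$. Let $C_0=\sup_n n\mathbb EK^2$. Fix $B\ge1$ and $0<\varepsilon<1/2$, and put

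$$\tau=B/\varepsilon,\qquad\Pi=\mathbf 1_{|T|\le\tau},\qquad S'=\{s\le B\}.$$

The finite-rank operator $T(1-\Pi)$ has trace norm at most $C_0n/\tau$. Its kernel is $K^>(x,y)=\langle k_x,T^{-1}(1-\Pi)k_y\rangle$, so $|K^>|\le\varepsilon$ on $S'\times S'$. Define

$$K_1=(K-K^>)\mathbf 1_{S'\times S'},\qquad J=K\mathbf 1_{|K|>\varepsilon}\mathbf 1_{S'\times S'},\qquad K_2=K_1-J.$$

By (C.Entries), $n\mathbb EJ^2\to0$. Apply Lemma 4.3(b), (c) and (a) in this order. Passing from $K$ to $K_2$ changes $\mathbb Em_H$ and $m$ by at most $C\eta^{-2}C_0/B+o(1)$.

We now estimate $\delta$ for $K_2$ through Eqn. (3.2). The rows of $K_1$ and $J$ have norm at most $\sqrt B$, and $|K_2|\le2\varepsilon$. Hence

$$n\mathbb EK_2^4\le16B\varepsilon^2,\qquad K_2^2\circ K_2^2\le16B\varepsilon^2,$$
$$n\mathbb E(K_2^2\circ K_2^2)\le16B^2,\qquad K_2^4\circ K_2^4\le16\varepsilon^4\,K_2^2\circ K_2^2 .$$

So all terms except $n\mathbb E(K_2\circ K_2)^4$ are at most $CB^3\varepsilon^2$. We show that this last term tends to zero.

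On $S'\times S'$ we have $K_1\circ K_1(x,y)=\langle k_x,\Pi\mathbf 1_{S'}\Pi k_y\rangle$ and $|L|\le B$. Apply Lemma 2.1 to $a=\mathbf 1_{S'}(X)(1+T^2)^{-1/2}k_X$ and an independent copy. The operator between them has norm at most $1+\tau^2$. For every $t>0$ we obtain

$$n\mathbb E(K_1\circ K_1)^4\le(1+\tau^2)^4\,n\mathbb E[L^4\mathbf 1_{S'\times S'}]\le(1+\tau^2)^4\big(C_0t^2+B^4n\Pr[|L|>t]\big).$$

By (C.Rows), the left side tends to zero.

The operator of $K_1$ has norm at most $\tau$. So does that of $J$, by the Schur test, because $\int|J(x,y)|\rho(dy)\le B/\varepsilon$. Comparing Hilbert–Schmidt norms gives

$$n\mathbb E(K_2\circ K_2-K_1\circ K_1)^2\le9\tau^2\,n\mathbb EJ^2\to0 .$$

This difference is bounded pointwise by $5B$, so $n\mathbb E(K_2\circ K_2)^4\to0$.

Part (ii), applied to $K_2$, now yields

$$\limsup_n|\mathbb Em_H-m|\le C\eta^{-9}(C_0/B+B^3\varepsilon^2).$$

Let $\varepsilon\to0$ and then $B\to\infty$. ∎

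### 4.4 Proof of Thm. 3.1(iv)

Sufficiency is part (iii). For necessity, assume Eqn. (3.5), with $V=0$ and $|K|,s,\|T\|\le B$.

A sample with spherical labels is itself a model (1.1), of size $nN$ and with kernel $K(x,y)\,u\cdot v$. It has the same function $s$. Its operator is $T$ tensored with the projection onto linear functions on the sphere. By Lemma C.1, its mean spectral distribution has a twelfth moment bounded uniformly in $n$ and $N$.

It follows that $\sigma_n$ has a bounded twelfth moment, and that its lower moments are the limits of those of the labelled model as $N\to\infty$. By Eqn. (3.5), tightness and uniform integrability,

$$n^{-1}\mathbb E\operatorname{Tr}A^q-\int\lambda^q\,\sigma_n(d\lambda)\to0,\qquad q=4,8.\tag{4.4}$$

Expand the trace over closed walks and group them by their pattern of equal indices. Each pattern gives a connected loopless multigraph $\Gamma$ with $q$ edges, even degrees and, say, $b$ vertices. Put

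$$t(\Gamma)=\frac1n\int\prod_{ij\in\Gamma}K(x_i,x_j)\,d\rho^{\otimes b},\qquad c_N(\Gamma)=N^{b-1}\mathbb E\prod_{ij\in\Gamma}u_i\cdot u_j .$$

The $q$-th moment of the labelled model is $\sum_\Gamma(1+O(1/(nN)))\,c_N(\Gamma)t(\Gamma)$, where the sum runs over patterns. Note that $c_1=1$.

Reduce $\Gamma$ by repeatedly deleting loops and replacing a vertex of degree two by an edge between its neighbors. Call the result the *core*. These operations preserve $c_N$, since $|u|=1$ and $N\mathbb Euu^T=I$. If the core is a single vertex, we call it trivial, and then $c_N=1$. Otherwise it has $b'\ge2$ vertices, all of degree at least four, and $e'\ge2b'$ edges. In that case Hölder's inequality gives $c_N=O(N^{b'-1-e'/2})\to0$.

By Lemma C.2, each $t(\Gamma)$ is $O(1)$. The left side of Eqn. (4.4) therefore equals

$$\sum_{\Gamma\text{ with nontrivial core}}t(\Gamma)+O(1/n).$$

For $q=4$ the only such graph is a quadruple edge. So $n\mathbb EK^4\to0$, which implies (C.Entries).

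For $q=8$, Lemma C.2 now shows that every term tends to zero, except possibly those of the complete bipartite graph $\mathsf K_{2,4}$. That graph does occur, and $t(\mathsf K_{2,4})=n\mathbb E(K\circ K)^4$. So this quantity tends to zero as well. Lemma 2.1 with $a=k_X$ and $\Lambda=(1+T^2)^{-1}$ gives $n\mathbb EL^4\to0$, which implies (C.Rows). ∎

## 5 Summary and Discussion

Thm. 3.1 splits the study of the bulk of a kernel matrix into two tasks. One checks that single entries and overlaps of distinct rows are small, and one analyzes the deterministic Eqn. (3.1). In the setting of [8], the operator $T$ has about $p$ eigenvalues near $a/\gamma$, and the rest of the variance comes from eigenvalues near zero. These two groups produce the last two terms of Eqn. (1.2).

Several questions remain. Necessity is proved only for uniformly bounded models. When (C.Entries) or (C.Rows) fails, individual pairs of sample points affect the spectrum, and we do not identify the limit. We have not optimized the powers of $\eta$, and the theorem says nothing about extreme eigenvalues or local statistics.

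## Appendix A: Solution of the Equation of $w$

The weighted Schur test below follows the way the imaginary part of the equation is used in [1].

**Lemma A.1 (uniqueness and stability).** *Eqn. (3.1), with $\omega$ in place of $z-V$, has at most one solution $w$. Moreover, suppose $w$ is a solution and $\Im w'\ge\eta$. Put $g'=-1/w'$ and*

$$e(x)=w'(x)-\omega(x)-\langle k_x,(T-w')^{-1}k_x\rangle .$$

*Then for every $B\ge1$,*

$$\int|g-g'|^2d\mu\le C_{\eta,B}\int\big(\min(|e|,1)+s\mathbf 1_{s>B}\big)\,d\mu .$$

*Proof.* The function $w'$ solves the equation with $\omega'=\omega+e$. Define the symmetric kernel $M(x,y)=K(x,y)-\langle k_x,(T-w)^{-1}k_y\rangle$, and define $M'$ likewise. Then $((T-w)^{-1}k_x)(y)=g(y)M(x,y)$. The resolvent bound, the imaginary part of the equation and the resolvent identity give, respectively,

$$\int|M(x,y)g(y)|^2\rho(dy)\le s(x)/\eta^2,\tag{A.1}$$

$$\int|M(x,y)|^2\,\Im g(y)\,\rho(dy)=\Im w(x)-\Im\omega(x),\tag{A.2}$$

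$$w(x)-w'(x)=-e(x)+\int M(x,y)M'(x,y)\,(g-g')(y)\,\rho(dy).\tag{A.3}$$

Eqns. (A.1) and (A.2) also hold with primes.

Let $S'\subset\{|e|\le\eta\}$ be measurable, and put $d=|w-w'||g-g'|=|g-g'|^2|ww'|$. On $S'$ we have $|w-w'|\le\eta+2s/\eta$, so $d$ is integrable there. Set $f=\mathbf 1_{S'}\sqrt d/|w|$ and $f'=\mathbf 1_{S'}\sqrt d/|w'|$. Then $|g-g'|=\sqrt{ff'}$ on $S'$. We use the inequality

$$2f(x)f(y)\le f(x)^2\frac{\Im g(y)}{\Im g(x)}+f(y)^2\frac{\Im g(x)}{\Im g(y)}.$$

Together with Eqn. (A.2) and $\Im g=\Im w/|w|^2$, it gives

$$I:=\iint|M(x,y)|^2f(x)f(y)\,d\rho\,d\rho\le\int_{S'}d\,\Big(1-\frac{\Im\omega}{\Im w}\Big)d\rho\le\int_{S'}\big(d-\eta^2|g-g'|^2\big)d\rho .$$

The primed integral satisfies $I'\le\int_{S'}d\,d\rho$, because $\Im\omega'\ge0$ on $S'$.

Take absolute values in Eqn. (A.3), multiply by $|g-g'|(x)$, and integrate over $x\in S'$. The left side becomes $\int_{S'}d\,d\rho$. On the right, the region $y\in S'$ contributes at most $(I+I')/2$. In the region $y\notin S'$, write $|g-g'|(x)=|gg'|(x)\,|w-w'|(x)$ and integrate in $x$ using Eqn. (A.1). After division by $n$, we obtain

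$$\frac{\eta^2}2\int_{S'}|g-g'|^2d\mu\le\frac2\eta\int_{S'}|e|\,d\mu+\frac2{\eta^3}\sup_{S'}|w-w'|\int_{S\setminus S'}s\,d\mu .$$

The last term is absent when $S'=S$.

If $e=0$, take $S'=S$. Then $w=w'$ almost everywhere, and hence everywhere by the equation. For the stability bound, take $S'=\{|e|\le\eta,\ s\le B\}$. Both $\mu(S\setminus S')$ and $\int_{S\setminus S'}s\,d\mu$ are at most $B\mu(|e|>\eta)+\int s\mathbf 1_{s>B}\,d\mu$. Since $|g-g'|\le2/\eta$, the claim follows. ∎

## Appendix B: Corollary in Sec. 3

*Proof of Corollary 3.5.* Let $B_0$ be the essential supremum of $\mathbb Ek(rR\zeta)^2=\sum_l\|c_l(r,\cdot)\|_\pi^2$.

**Step 1. Existence.** The Earle–Hamilton theorem [11] says that a holomorphic map of a bounded domain in a Banach space has a fixed point if its image lies in the domain at positive distance from the boundary. As in [14], we apply it to the right side of Eqn. (3.6), on the domain

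$$\{w\in L^\infty(\pi):\ \operatorname{ess\,inf}\Im w>\eta/2,\ \|w\|_\infty<|z|+2B_0/\eta+1\}.$$

The image has imaginary part at least $\eta$ and norm at most $|z|+2B_0/\eta$. So a solution exists. Let $w_*$ be any solution. It is bounded, by the equation.

**Step 2. Multilinear approximation.** This reduction follows [10, 22]. Regard a point as $x=(r,\theta)$, and put

$$p_l=\binom pl,\qquad\theta_I=\prod_{i\in I}\theta_i,\qquad P_l(\theta,\theta')=p_l^{-1/2}\sum_{|I|=l}\theta_I\theta_I'.$$

The variables $y_i=\Theta_i\Theta_i'/\sqrt p$ have a sum $\xi$ that converges in law to $\zeta$. In probability, $\sum y_i^2\to1$ and $\sum y_i^j\to0$ for $j\ge3$. Newton's identities and the generating function $e^{t\xi-t^2/2}$ then give $P_l-h_l(\xi)\to0$ in probability. Since $\mathbb EP_l^2=1=\mathbb Eh_l(\zeta)^2$, the variables $P_l^2$ are uniformly integrable.

For $D\ge\ell$, let $K_D=n^{-1/2}\sum_{l=0}^Dc_l(r,r')P_l(\theta,\theta')$. Products of independent uniformly integrable families are uniformly integrable, so $nK_D^2$ is uniformly integrable. The continuous mapping theorem, applied given $R$ and $R'$, yields

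$$n\mathbb E(K-K_D)^2\to\epsilon_D:=\sum_{l>D}\mathbb Ec_l(R,R')^2,\tag{B.1}$$

and $\epsilon_D\to0$ as $D\to\infty$.

**Step 3. The conditions for $K_D$.** Uniform integrability gives (C.Variance) and (C.Entries). On the subspace $L^2(\pi)\theta_I$ with $|I|=l\le D$, the operator $T$ of $K_D$ acts as $t_lC_l$, where $t_l=\sqrt{n/p_l}$. It vanishes on the orthogonal complement of these subspaces. Hence

$$\sqrt nL=\sum_{l\le D}b_{l,n}(r,r')P_l,$$

where $b_{l,n}$ is the kernel of $t_lC_l^2(1+t_l^2C_l^2)^{-1}$. This operator has the eigenfunctions of $C_l$, with eigenvalues of no larger modulus. So the $b_{l,n}$ lie in a compact subset of $L^2(\pi\otimes\pi)$. Therefore $nL^2$ is uniformly integrable, which gives (C.Rows).

**Step 4. Identification of the limit.** Let $\beta_l=p_l^{-1}\sum_{|I|=l}\theta_I^2$. By the law of large numbers for U-statistics, $\beta_l\to1$ in $L^1$. For the kernel $K_D$ we have $s\le B_0\max_{l\le D}\beta_l$, and

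$$\langle k_x,(T-w_*)^{-1}k_x\rangle=\sum_{l\le D}\beta_l\,\big\langle c_l(r,\cdot),(t_lC_l-w_*)^{-1}c_l(r,\cdot)\big\rangle_\pi .$$

Here $t_\ell\to\sqrt\alpha$, and $t_l\to0$ for $l>\ell$. For $l<\ell$ we have $t_l\to\infty$, and

$$(t_lC_l-w_*)^{-1}C_lh=t_l^{-1}\big(h+(t_lC_l-w_*)^{-1}w_*h\big)\to0 .$$

For almost every $r$, the function $c_l(r,\cdot)$ lies in the closure of the range of $C_l$. So the terms with $l<\ell$ vanish in the limit.

Apply Lemma A.1 with $w'=w_*$ and $B=2B_0+1$. The defect satisfies $\limsup\mathbb E\min(|e|,1)\le\epsilon_D/\eta$, and $\mathbb Es\mathbf 1_{s>B}\to0$. The solution $g_D$ for $K_D$ therefore satisfies

$$\limsup_n\int|g_D+1/w_*|^2d\mu\le C_{\eta,B_0}\,\epsilon_D .$$

This holds for every solution $w_*$ and every $D$, so $w_*$ is unique. Thm. 3.1(iii) for $K_D$, Eqn. (B.1) and Lemma 4.3(a) give $\mathbb Em_A\to-\int w_*^{-1}d\pi$. Eqn. (2.4) makes the convergence almost sure. ∎

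## Appendix C: Lemmas in Sec. 4

Here $|K|,s,\|T\|\le B$, and implied constants depend only on $B$.

**Lemma C.1.** $\mathbb E\operatorname{Tr}A^{12}=O(n)$.

*Proof.* For independent positive semidefinite matrices $P_j$, the matrix Rosenthal inequality [18] gives

$$\mathbb E\operatorname{Tr}\big(\textstyle\sum P_j\big)^6\le C\operatorname{Tr}\big(\sum\mathbb EP_j\big)^6+C\sum\mathbb E\operatorname{Tr}P_j^6.\tag{C.1}$$

The constant is dimension-free, so the inequality extends to finite-rank operators on a Hilbert space.

Let $I$ be a uniformly random subset of the indices, and let $A^I$ keep the entries with exactly one index in $I$. Then $A=2\mathbb E_IA^I$. By convexity it suffices to bound, for fixed $I$, the mean of

$$\operatorname{Tr}(A^I)^{12}=2\operatorname{Tr}\Big(\sum_{j\notin I}b_jb_j^T\Big)^6,\qquad b_j=(K(X_i,X_j))_{i\in I}.$$

Given $X_j$, the variable $|b_j|^2$ is a sum of independent terms in $[0,B^2]$ with total mean at most $B$. So $\mathbb E|b_j|^{12}=O(1)$. Given $(X_i)_{i\in I}$, the $b_j$ are independent, and $\sum_j\mathbb Eb_jb_j^T$ is dominated by the Gram matrix of the $k_{X_i}$.

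By Eqn. (C.1), it remains to bound $\mathbb E\operatorname{Tr}(\sum_{i\in I}k_{X_i}\otimes k_{X_i})^6$. Since $n\mathbb E\,k_X\otimes k_X=T^2$, a second use of Eqn. (C.1) bounds this by $C\operatorname{Tr}T^{12}+CnB^6=O(n)$. ∎

**Lemma C.2.** *Let $\Gamma$ be a connected loopless multigraph with even degrees and at most eight edges. Then $t(\Gamma)=O(1)$. If $n\mathbb EK^4\to0$, the core is nontrivial and $\Gamma\ne\mathsf K_{2,4}$, then $t(\Gamma)\to0$.*

*Proof.* Call a kernel *tame* if its supremum, the $L^2(\rho)$ norms of its rows and columns, and its operator norm are all $O(1)$. If $F$ and $F'$ are tame and $h$ is bounded, then $\int F(x,t)h(t)F'(t,y)\rho(dt)$ is tame. A loop contributes a bounded vertex weight. So $t(\Gamma)$ equals an integral over the core, with tame kernels $F_e$ on the edges and bounded weights on the vertices. For a trivial core it is $O(1)$.

A nontrivial core has at most four vertices. We use the theorem of Tutte and Nash-Williams [20]: two edge-disjoint spanning trees exist if every partition of the vertices into $j$ parts has at least $2(j-1)$ crossing edges. There are two cases.

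- If the core is 4-edge-connected, the condition still holds after deleting any one edge.
- Otherwise there is a cut of two edges, with two vertices on each side. The core is then a 4-cycle with multiplicities $3,1,3,1$, and it equals $\Gamma$. Two disjoint spanning trees remain after deleting one edge of a triple.

Bound the factors outside the two trees by constants, apply the Cauchy–Schwarz inequality, and integrate each tree from its leaves. For any edge $e$ of either tree, this gives

$$|t(\Gamma)|\le O(1)\,(n\mathbb EF_e^2)^{1/2}=O(1).\tag{C.2}$$

Suppose no edge of the core is an original edge of $\Gamma$. Then each of its at least four edges uses at least two original ones, which forces $\Gamma=\mathsf K_{2,4}$. So if $\Gamma\ne\mathsf K_{2,4}$, the two trees can be chosen to avoid an original edge $e_0$ of the core.

Split the kernel on $e_0$ as $K\mathbf 1_{|K|\le\varepsilon}+K\mathbf 1_{|K|>\varepsilon}$. The first part contributes $O(\varepsilon)$. For the second, exchange $e_0$ into one of the trees. The argument for Eqn. (C.2) then bounds its contribution by $O(\varepsilon^{-1})(n\mathbb EK^4)^{1/2}$. Let $n\to\infty$ and then $\varepsilon\to0$. ∎

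## References

[1] O. Ajanki, L. Erdős and T. Krüger. Quadratic vector equations on complex upper half-plane. *Mem. Amer. Math. Soc.* 261 (2019).

[2] Z. Bai and W. Zhou. Large sample covariance matrices without independence structures in columns. *Statist. Sinica* 18 (2008).

[3] A. Bandeira, M. Boedihardjo and R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.* 234 (2023).

[4] Y. Cao and Y. Zhu. Spectra of high-dimensional sparse random geometric graphs. arXiv:2507.06556.

[5] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8 (2001).

[6] S. Chatterjee. A generalization of the Lindeberg principle. *Ann. Probab.* 34 (2006).

[7] C. Cheng. Dimension-free spectral laws and the risk of spectral filters. arXiv:2611.21254.

[8] X. Cheng and A. Singer. The spectrum of random inner-product kernel matrices. arXiv:1202.3155.

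[9] Y. Do and V. Vu. The spectrum of random kernel matrices: universality results for rough and varying kernels. arXiv:1206.3763.

[10] S. Dubova, Y. M. Lu, B. McKenna and H.-T. Yau. Universality for the global spectrum of random inner-product kernel matrices in the polynomial regime. arXiv:2310.18280.

[11] C. Earle and R. Hamilton. A fixed point theorem for holomorphic mappings. *Proc. Sympos. Pure Math.* 16 (1970).

[12] N. El Karoui. The spectrum of kernel random matrices. *Ann. Statist.* 38 (2010).

[13] A. Goetschy and S. E. Skipetrov. Euclidean random matrices and their applications in physics. arXiv:1303.2880.

[14] J. W. Helton, R. Rashidi Far and R. Speicher. Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints. *Int. Math. Res. Not.* (2007).

[15] C. Kaushik, J. Romberg and V. Muthukumar. A general technique for approximating high-dimensional empirical kernel matrices. arXiv:2511.03892.

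[16] V. Koltchinskii and E. Giné. Random matrix approximation of spectra of integral operators. *Bernoulli* 6 (2000).

[17] Y. M. Lu and H.-T. Yau. An equivalence principle for the spectrum of random inner-product kernel matrices with polynomial scalings. arXiv:2205.06308.

[18] L. Mackey, M. Jordan, R. Chen, B. Farrell and J. Tropp. Matrix concentration inequalities via the method of exchangeable pairs. *Ann. Probab.* 42 (2014).

[19] T. Misiakiewicz. Spectrum of inner-product kernel matrices in the polynomial regime and multiple descent phenomenon in kernel ridge regression. arXiv:2204.10425.

[20] C. St. J. A. Nash-Williams. Edge-disjoint spanning trees of finite graphs. W. T. Tutte. On the problem of decomposing a graph into $n$ connected factors. Both in *J. London Math. Soc.* 36 (1961).

[21] P. Pandit, Z. Wang and Y. Zhu. Universality of kernel random matrices and kernel regression in the quadratic regime. arXiv:2408.01062.

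[22] H. Rubin and R. A. Vitale. Asymptotic distribution of symmetric statistics. *Ann. Statist.* 8 (1980).

[23] R. Speicher. Combinatorial theory of the free product with amalgamation and operator-valued free probability theory. *Mem. Amer. Math. Soc.* 132 (1998).

[24] F. Wegner. Disordered system with $n$ orbitals per site: $n=\infty$ limit. *Phys. Rev. B* 19 (1979).

[25] L. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inform. Theory* 20 (1974).
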